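# SHARP BOUNDS FOR RE-SOLVING A RANDOMLY SHIFTED LINEAR PROGRAM FROM A "WARM START" BASIS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes the simplex method started from the optimal basis of a neighboring linear program, a basis that may be neither primal nor dual feasible for the new data. Both programs are solvable and in standard form, with $m$ independent rows and $n$ columns. The constraint matrix is otherwise arbitrary, but the bounds and costs are shifted by independent exponential random variables of mean $\sigma$, the same in both runs. Let $G$ be the complementarity gap between the old and the new optimal solutions, and let

$$K=\left(\frac{(m+1)(n-m+1)\,E[G]}{2\sigma^2}\right)^{1/3}.$$

If the data are independent of the shifts, the two optimal bases differ on average in at most $3K$ columns. If, in addition, only the right-hand side and the costs change, the self-dual parametric simplex method passes from one basis to the other in at most $K^{3/2}$ pivots on average. Both bounds are attained up to constant factors. A similar cube-root bound holds simultaneously for all small adjustments with bounded solutions, including those chosen after the shifts are known.

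## 1. Introduction

This study concerns the most familiar way of re-solving a linear program after its data have been adjusted, namely restarting the simplex method from the previous optimal basis. In motivating a shifted potential-function algorithm, Freund [7] pointed out that no complexity analysis accounts for the success of this practice. He then gave an interior-point algorithm whose performance depends on the quality of the "warm start." We ask for the corresponding result for the simplex method itself. How many columns of the old basis are wrong, and how many pivots does it take to correct them?

Like [7], we shift the nonnegativity constraints by a positive vector $h$. We also shift the costs by a positive vector $\eta$, and we draw both vectors at random. The problem that is solved is

$$\text{SP:}\qquad \text{minimize } (c+\eta)^Tx \qquad \text{s.t. } Ax=b,\quad x+h\ge 0 .$$

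The shifts are independent and exponential with mean $\sigma$, and are kept from one run to the next. They can be read as uncertainty in the data or as part of the algorithm. In the second reading, an optimal solution of SP violates the original primal and dual inequalities by at most $\sigma\ln(2n/\beta)$, with probability at least $1-\beta$.

Let $y=x+h$ and $s$ be the optimal primal and dual slacks before the adjustment, and let $y'$ and $s'$ be those after it. We measure the quality of the warm start by

$$G=y^Ts'+y'^Ts\ \ge 0 .$$

When only the costs change, $G$ is the excess cost of the old solution in the new problem plus the excess cost of the new solution in the old problem. With $K$ as in the abstract, and with data independent of the shifts, we prove the following.

- The expected number of columns exchanged is at most $3K$, whichever of $A$, $b$, and $c$ are adjusted (Theorem 3.1).
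- If $A$ is unchanged, Dantzig's self-dual parametric method [6] makes at most $K^{3/2}$ pivots in expectation (Theorem 4.1).
- There are examples that attain each bound up to a constant factor (Theorem 5.1).

For instance, let $\sigma=1$ and let the optimal variables have root mean square $O(1)$. Proposition 2.2 then gives:

| Adjustment | Columns exchanged | Pivots |
|---|---|---|
| $r$ entries of $b$ and $c$ change by $O(1)$ | $O(n^{2/3}r^{1/3})$ | $O(n\,r^{1/2})$ |
| Unit-variance normal costs each drift by an independent normal amount of size $\delta$, on a bounded feasible region | $O(n\,\delta^{2/3})$ | $O(n^{3/2}\delta)$ |

Without perturbation, a parametric path can be exponentially long (Murty [12]). Polynomial bounds are known for cold starts. Spielman and Teng [13] perturb the whole matrix; see Bach and Huiberts [3] for recent bounds in that model. Kelner and Spielman [10] perturb the right-hand side. Closest to our model are Bach, Black, Huiberts, and Kafer [2]. They document the use of random perturbations in simplex codes, and they analyze exponential bound shifts in terms of the mean width of the feasible region.

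Our pivot count shares with these papers the principle that perturbation makes short edges and short-lived vertices rare. Dadush and Hähnle [5] bound the pivots between two perturbed objectives in proportion to their distance, but the factor depends on a condition measure of the polyhedron. The interior-point warm-start bounds of Yıldırım and Wright [14] also depend on condition measures. We know of no earlier pivot bound that holds for every matrix, involves no such measure, and tends to zero with the error of the warm start.

Regarding the distance between bases, Friedlander [8] studies the radius within which a perturbed optimum over a 0/1 polytope does not change at all. Proposition 2.1 below is an isolation statement of the kind used by Beier and Vöcking [4]. A cubic relation between distance and excess cost was found by Aldous and Percus [1], by simulation and nonrigorous methods, for random matching and traveling salesman problems.

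Section 2 presents notation, assumptions, and preliminary results. Section 3 bounds the distance between the two bases, and Section 4 bounds the number of pivots. Each of these two sections ends with a result on adjustments that depend on the shifts. Section 5 contains the lower bounds, and Section 6 contains remarks on the scope of the results. The Appendix lists three standard facts.

## 2. Notation, Assumptions, and Preliminaries

We write $\|x\|$ for the Euclidean norm, $\|x\|_p$ for the $L_p$ norm, $a^+$ for $\max\{a,0\}$, and $\chi$ for the indicator of an event. The $j$th unit vector is $e_j$, and the $j$th column of $A$ is $a_j$. The old data are $(A,b,c)$ and the new data are $(A',b',c')=(A+\Delta A,\,b+\Delta b,\,c+\Delta c)$. Set

$$\nu=(m+1)(n-m+1),\qquad K=\big(\nu E[G]/2\sigma^2\big)^{1/3}.$$

We make the following assumptions.

**A1:** $A$ and $A'$ are $m\times n$ matrices of rank $m$, where $0<m<n$.

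**A2:** Both unshifted linear programs have optimal solutions.

**A3:** The $2n$ shifts $h_j,\eta_j$ are independent and exponential with mean $\sigma$.

**A4:** The old and the new data are independent of the shifts.

Dividing $b,c,h,\eta$ by $\sigma$ changes no basis, so we take $\sigma=1$ in the proofs unless $\sigma$ is displayed. In proving Theorems 3.1 and 4.1 we treat the data as fixed. The case of random data follows by conditioning and Jensen's inequality.

The optimality conditions of SP are

$$Ax=b,\quad A^T\pi+s=c+\eta,\quad y=x+h\ge0,\quad s\ge0,\quad y^Ts=0. \tag{1}$$

We write $w=s-\eta$ for the unshifted dual slack. A basis $B$ with complement $N$ determines a solution $(x^B,y^B,s^B,w^B)$ of the linear equations in (1) with $y_N=0$ and $s_B=0$. Its *margins* are the $n$ numbers

$$y_i^B=h_i+x_i^B\quad(i\in B),\qquad s_j^B=\eta_j+w_j^B\quad(j\in N). \tag{2}$$

The basis is *optimal* if its margins are nonnegative. The basic part of $x^B$ is $A_B^{-1}(b+A_Nh_N)$, and $w_j^B=c_j-a_j^TA_B^{-T}(c_B+\eta_B)$. Thus each margin is its own shift plus a function of $(h_N,\eta_B)$.

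**Proposition 2.1.** With probability one, SP has exactly one optimal basis. Given that this basis is $B$, and given $(h_N,\eta_B)$, the margins have the form

$$y_i=(x_i^B)^++Z_i\quad(i\in B),\qquad s_j=(w_j^B)^++Z_j\quad (j\in N),$$

where $Z_1,\dots,Z_n$ are independent and exponential with mean $\sigma$.

*Proof:* Positive shifts preserve primal and dual feasibility, so an optimal basis exists. By (2), with probability one no margin of any basis is zero, and then the optimal basis is unique. The basis $B$ is optimal precisely when $h_i\ge -x_i^B$ for $i\in B$ and $\eta_j\ge -w_j^B$ for $j\in N$. The second statement now follows from the memoryless property. ∎

The next result relates $G$ to the size of the adjustment.

**Proposition 2.2.**

(i) $G=\Delta c^T(x-x')+\Delta b^T(\pi'-\pi)+\pi^T\Delta A\,x'-\pi'^T\Delta A\,x$.

(ii) If the data are fixed and every component of $x,x',\pi,\pi'$ has root mean square at most $R$, then

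$$E[G]\le 2R\,(\|\Delta b\|_1+\|\Delta c\|_1)+2R^2\sum_{i,j}|\Delta A_{ij}|.$$

(iii) Suppose that only the costs change and that $\{x\ge0: Ax=b\}$ is nonempty and bounded. Let $c=\bar c+\sigma\gamma$ and $\Delta c=\delta\gamma'$, where $\bar c$ is fixed and $\gamma,\gamma'$ are independent standard normal vectors. If $E\|x'\|^2\le nR^2$, then $E[G]\le n\delta^2R/\sigma$.

*Proof:* By complementarity, $G=-(x'-x)^T(s'-s)$. Substitute

$$s'-s=\Delta c-A'^T\pi'+A^T\pi,\quad A'(x'-x)=\Delta b-\Delta A\,x,\quad A(x'-x)=\Delta b-\Delta A\,x'.$$

This gives (i), and (ii) follows from the Cauchy–Schwarz inequality.

For (iii), let $u=\sigma\gamma+\delta\gamma'$. The vector $x$ is independent of $\Delta c$, while $x'$ depends on $(\gamma,\gamma')$ only through $u$. Since $E[\Delta c\mid u]=\delta^2u/(\sigma^2+\delta^2)$,

$$E[G]=-\frac{\delta^2}{\sigma^2+\delta^2}E[u^Tx']\le\frac{n\delta^2R}{\sqrt{\sigma^2+\delta^2}}.\qquad∎$$

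## 3. The Distance Between the Two Optimal Bases

Let $B$ and $B'$ be the optimal bases of the old and the new shifted problems.

**Theorem 3.1.** Under A1–A4, $E|B\setminus B'|\le 3K$.

*Proof:* Let $\alpha,\beta>0$. Each $j\in B\setminus B'$ satisfies $y_j\le\alpha$, or $s_j'\le\beta$, or $y_js_j'>\alpha\beta$. Applying Proposition 2.1 to each problem gives

$$E|B\setminus B'|\le m\alpha+(n-m)\beta+\frac{E[y^Ts']}{\alpha\beta}.$$

The infimum of the right side is $3\big(m(n-m)E[y^Ts']\big)^{1/3}$. Because $|B\setminus B'|=|B'\setminus B|$, the same bound holds with $y'^Ts$ in place of $y^Ts'$. One of the two expectations is at most $E[G]/2$. ∎

An adjustment is often chosen after the old solution has been examined. Then A4 fails, and the adjustment may make the new problem highly degenerate. We now show that with high probability no small adjustment with a bounded solution can do so.

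Fix $\varepsilon,\rho>0$ and conjugate exponents $p,p^*\in[1,\infty]$. Call $(x,\pi,s)$ a *near-solution with basis $B$* if $|B|=m$, the vector $y=x+h\ge0$ vanishes outside $B$, the vector $s\ge0$ vanishes on $B$, and

$$\|(x,\pi)\|_p\le\rho,\qquad \|(A^T\pi+s-c-\eta,\ Ax-b)\|_{p^*}\le\varepsilon .$$

An optimal basic solution of an adjusted shifted problem has residual $(\Delta c-\Delta A^T\pi',\ \Delta b-\Delta A\,x')$. Thus for $p=2$ it is a near-solution whenever $\|(x',\pi')\|\le\rho$ and $\|(\Delta b,\Delta c)\|+\rho\|\Delta A\|\le\varepsilon$, where $\|\Delta A\|$ is the operator norm.

**Theorem 3.2.** Fix $(A,b,c)$, assume A3, and let $k$ be an integer with

$$k\ge 18\,(n^2\varepsilon\rho/\sigma^2)^{1/3}.$$

With probability at least $1-2^{-k}$, the bases $B,B'$ of every two near-solutions satisfy $|B\setminus B'|\le 3k$.

*Proof:* We may assume $k\le n$. When written in terms of $w=s-\eta$, the residuals do not involve the shifts. Hence Hölder's inequality shows that any two near-solutions, even ones belonging to different shifts, satisfy

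$$(x-x')^T(w-w')\ge-4\varepsilon\rho. \tag{3}$$

Let $\tau=\sqrt{\varepsilon\rho/k}$. Call a set $S$ of $k$ indices *bad* if some near-solution has $y_j+s_j\le\tau$ for all $j\in S$. We estimate the probability that a given $S$ is bad, using the change of coordinates of Minty [11].

Fix the shifts outside $S$, and fix the sum $z=h_S+\eta_S$. Suppose that two values $h_S$ and $h'_S$ both make $S$ bad, and let $u=h_S-h_S'$. Outside $S$, each term of (3) equals $(y_j-y_j')(s_j-s_j')\le0$. Therefore

$$(y_S-y_S'-u)^T(s_S-s_S'+u)\ge-4\varepsilon\rho .$$

Now $(y_S-y_S')^T(s_S-s_S')\le0$, and every component of $(y_S-s_S)-(y_S'-s_S')$ lies in $[-2\tau,2\tau]$. Thus $\|u\|^2\le4\varepsilon\rho+2\sqrt{\varepsilon\rho}\,\|u\|$, and so $\|u\|\le3.24\sqrt{\varepsilon\rho}$.

For each $z$, then, the values of $h_S$ that make $S$ bad lie in a ball of this radius. The density of $(h_S,z)$ is at most $\exp(-\sum_j z_j)$, with $z\ge0$. By Proposition A.1, $S$ is bad with probability at most $(13.7\sqrt{\varepsilon\rho/k})^k$. There are at most $(2.72\,n/k)^k$ sets $S$. The probability that any of them is bad is therefore at most

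$$\big(38\,n\sqrt{\varepsilon\rho}\,/k^{3/2}\big)^k\le2^{-k}.$$

Suppose that no set is bad, and take two near-solutions for the same shifts. By (3), $y^Ts'+y'^Ts\le4\varepsilon\rho$. An index in exactly one of $B$ and $B'$ contributes $(y_j+s_j)(y_j'+s_j')$ to this sum. With fewer than $2k$ exceptions, this contribution exceeds $\tau^2$. Hence $2|B\setminus B'|\le2k+4\varepsilon\rho/\tau^2=6k$. ∎

## 4. The Number of Pivots

In this section $A'=A$. For $t\in[0,1]$ consider the data $b(t)=b+t\Delta b$ and $c(t)=c+t\Delta c$. By A2 and convexity, the unshifted problem is primal and dual feasible for each $t$. The margins $y_i^B(t)$ and $s_j^B(t)$ of a basis are affine in $t$. The self-dual parametric method [6] is as follows.

**Algorithm 1** $(A,b,c,\Delta b,\Delta c,h,\eta)$

**Step 0 (Initialization).** Set $\bar t=0$, and let $B$ be the old optimal basis.

**Step 1 (Find the Next Breakpoint).** If no margin of $B$ vanishes in $(\bar t,1]$, stop. Otherwise increase $\bar t$ to the first value at which one does. Go to Step 2 if this margin is some $s_j^B$, and to Step 3 if it is some $y_i^B$.

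**Step 2 (Primal Pivot).** Bring $j$ into $B$, choosing the leaving variable by the ratio test on $y^B(\bar t)$. Go to Step 1.

**Step 3 (Dual Pivot).** Remove $i$ from $B$, choosing the entering variable by the ratio test on $s^B(\bar t)$. Go to Step 1.

Fix a vector $v$ with $Av=\Delta b$. The *progress* of a primal pivot is the absolute change that it makes in $\Delta c^Ty$. The progress of a dual pivot is the absolute change that it makes in $v^Ts$. Let $T_P$ and $T_D$ be the numbers of primal and dual pivots, and let $G_P$ and $G_D$ be the total progress of each kind. Under A1–A4 we will prove:

**Lemma 4.1 (Total Progress).** With probability one, Algorithm 1 is well-defined, it stops at $B'$, and $G_P+G_D=G$.

**Lemma 4.2 (Pivots and Progress).**

$$2\sigma E[T_P]\le\sqrt{(m+1)(n-m)E[G_P]},\qquad 2\sigma E[T_D]\le\sqrt{m(n-m+1)E[G_D]} .$$

**Theorem 4.1.** Assume A1–A4 and $A'=A$. The expected number of pivots of Algorithm 1 is at most

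$$K^{3/2}=\frac1\sigma\sqrt{\frac{(m+1)(n-m+1)E[G]}{2}} .$$

*Proof:* By the two lemmas,

$$2\sigma E[T_P+T_D]\le\sqrt\nu\left(\sqrt{E[G_P]}+\sqrt{E[G_D]}\right)\le\sqrt{2\nu E[G]}.\qquad∎$$

We now prove the lemmas, considering first the path and then a single pivot.

### Analysis of the Path

Let $W$ be the null space of $A$, and let $A\bar x=b$. The linear equations of (1) at time $t$ read

$$y\in\bar x+tv+h+W,\qquad s\in c+t\Delta c+\eta+W^\perp. \tag{4}$$

Interchanging the two halves of (4) gives a problem of the same form with $n-m$ rows, and turns dual pivots into primal pivots. It therefore suffices to examine primal pivots.

For $j\notin B$, let $d=d^{B,j}$ be the vector in $W$ that is supported on $B\cup\{j\}$ and has $d_j=1$. Then $s_j^B(t)=d^T(c(t)+\eta)$, and the slope of this margin is $\lambda_{B,j}=\Delta c^Td$. Define

$$I_{B,j}(t)=\{u:\ y^B(t)+ud\ge0\}\subset[0,\infty),$$

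and let $\ell_{B,j}(t)$ be the length of this interval. Here $B$ need not be feasible.

*Proof of Lemma 4.1:* Given $(h_N,\eta_B)$, each margin of $B$ is a fixed affine function of $t$ plus its own independent shift. So with probability one, no basis has a margin that vanishes at $t=0$ or $t=1$, or two margins that vanish together.

Let $B$ be optimal at time $t$. If all its margins are positive, it is the only optimal basis near $t$. Suppose instead that $s_j^B(t)=0$. The basic variables are then positive, so the dual optimum is unique, and its slack vanishes exactly on $B\cup\{j\}$. The primal optimal set is the edge $\{y^B(t)+ud: u\in I_{B,j}(t)\}$.

This edge is bounded. Indeed, if $d\ge0$, then dual feasibility of the unshifted problem gives $s_j^B(t)\ge d^T\eta>0$. The other endpoint belongs to a basis $\tilde B=B\cup\{j\}\setminus\{i\}$ with $d_i<0$. The index $i$ is unique, because the margin $s_i^{\tilde B}(t)$ already vanishes. Thus $B$ and $\tilde B$ are the only optimal bases at time $t$.

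Since $d^{\tilde B,i}=d/d_i$, the two vanishing margins have slopes of opposite sign. One basis is therefore optimal just before $t$ and the other just after, and Step 2 passes from the first to the second. The case of Step 3 is symmetric. There are finitely many breakpoints, so the algorithm stops at $B'$.

Now follow the quantity $\Phi(t)=\Delta c^Ty+v^Ts-t\,v^T\Delta c$ along the path. While the basis is fixed, the derivatives satisfy $\dot y^T\dot s=0$, and (4) gives $(\dot y-v)^T(\dot s-\Delta c)=0$. Hence $\dot\Phi=0$. At a pivot the vanishing margin has negative slope, so $\Phi$ falls by the progress of that pivot. Finally, expanding $(y'-y-v)^T(s'-s-\Delta c)=0$ gives

$$G=\Delta c^T(y-y')+v^T(s-s')+v^T\Delta c=\Phi(0)-\Phi(1). \tag{5}$$

Therefore $G=G_P+G_D$. ∎

### Analysis of a Primal Pivot

Primal feasibility of a basis depends only on $h$, and dual feasibility only on $\eta$. Define

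$$q_B(t)=\Pr\{y^B(t)\ge0\},\qquad f_{B,j}(t)=\Pr\{s^B(t)\ge0,\ w_j^B(t)\le0\}.$$

Let $t_{B,j}$ be the zero of $s_j^B(\cdot)$, if there is one. Let $C_{B,j}$ be the event that $t_{B,j}\in(0,1)$ and $s^B(t_{B,j})\ge0$.

**Proposition 4.1.** For every measurable function $\psi(t,h)\ge0$,

$$E\big[\chi(C_{B,j})\,\psi(t_{B,j},h)\big]=|\lambda_{B,j}|\int_0^1f_{B,j}(t)\,E[\psi(t,h)]\,dt .$$

*Proof:* Both sides are zero if $\lambda_{B,j}=0$. Otherwise let $\varphi$ be the exponential density. Since $\varphi(u)=\Pr\{\eta_j\ge u\}$ for $u\ge0$, and the other margins do not involve $\eta_j$,

$$f_{B,j}(t)=E\big[\varphi(-w_j^B(t))\ \chi(s_l^B(t)\ge0\text{ for all }l\ne j)\big]. \tag{6}$$

Given all shifts except $\eta_j$, the variable $t_{B,j}$ has density $|\lambda_{B,j}|\,\varphi(-w_j^B(t))$. The result follows from (6) and the independence of $h$ and $\eta$. ∎

**Proposition 4.2.** The expected length of $I_{B,j}(t)\cap[0,h_j]$ equals $q_B(t)$. In particular, $q_B(t)\le E[\ell_{B,j}(t)]$.

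*Proof:* Displaying the dependence on $h$, we have

$$y^B(t;h)+ud=y^B(t;h-ue_j)+ue_j .$$

Indeed, both sides solve $Ay=b(t)+Ah$, are supported on $B\cup\{j\}$, and have $j$th component $u$. For $u\ge0$, given $h_j\ge u$, the vector $h-ue_j$ has the law of $h$. Hence

$$\Pr\{u\in I_{B,j}(t),\ u\le h_j\}=\exp(-u)\,q_B(t).$$

Integrating over $u\ge0$ gives the result. ∎

*Proof of Lemma 4.2:* The pairs $(B,j)$ for which $C_{B,j}$ occurs and $y^B(t_{B,j})\ge0$ are exactly the endpoints of the primal pivots, two for each pivot. By Proposition 4.1,

$$2E[T_P]=\sum_{B,j}\int_0^1|\lambda_{B,j}|\,f_{B,j}(t)\,q_B(t)\,dt. \tag{7}$$

We bound the sums obtained by replacing $|\lambda_{B,j}|$ by $1$ and by $\lambda_{B,j}^2$.

For each $t$, the sum $\sum_{B,j}f_{B,j}(t)q_B(t)$ is the expected number of indices that are nonbasic at the optimum and have $w_j\le0$. Thus

$$\sum_{B,j}\int_0^1f_{B,j}\,q_B\,dt\le n-m. \tag{8}$$

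Next, Propositions 4.2 and 4.1 give

$$\sum_{B,j}\int_0^1\lambda_{B,j}^2\,f_{B,j}\,q_B\,dt\le E\sum_{B,j}\chi(C_{B,j})\,|\lambda_{B,j}|\,\ell_{B,j}(t_{B,j}). \tag{9}$$

Suppose that a term on the right is positive. At time $t_{B,j}$ the slack $s^B$ is then dual feasible and complementary to a whole segment of primal feasible points. The primal optimum is not unique, so a primal pivot takes place at that time.

By the proof of Lemma 4.1, $B\cup\{j\}$ is the zero set of the optimal dual slack, and the segment is the edge that this pivot traverses. The term therefore equals the progress of the pivot. At most $m+1$ pairs $(B,j)$ have the same union, so the right side of (9) is at most $(m+1)E[G_P]$.

Applying the Cauchy–Schwarz inequality to (7), with (8) and (9), gives the first inequality of the lemma. The second follows from the symmetry of (4). ∎

### An Adjustment That Depends on the Shifts

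If $(b',c')$ is chosen after the first run, we draw fresh exponential shifts $(\hat h,\hat\eta)$ of mean $\theta\sigma$, where $0<\theta\le1$. We run Algorithm 1 once to add these to the old shifts, and once more to make the adjustment. Let $G_2$ be the gap of the second of these runs, and let $M=E[\|y\|_1+\|s\|_1]$ for the old solution.

**Corollary 4.1.** Assume A1–A3, let the old data be fixed, let $A'=A$, and let $(b',c')$ depend arbitrarily on $(h,\eta)$. This procedure solves the new problem with shifts $(h+\hat h,\eta+\hat\eta)$ in an expected number of pivots at most

$$\frac{\sqrt\nu}{\sigma}\left(\sqrt{\theta\sigma M}+\frac{\sqrt{E[G_2]}}{\theta}\right).$$

*Proof:* Let $G_1$ be the gap of the first run. By (5), $G_1\le\hat\eta^Ty+\hat h^Ts+\hat h^T\hat\eta$. Proposition 2.1 gives $M\ge n\sigma$, and so $E[G_1]\le2\theta\sigma M$. Apply Theorem 4.1 to the first run conditionally on $(\hat h,\hat\eta)$. Apply it to the second run conditionally on $(h,\eta,b',c')$, with the fresh shifts in the role of A3. Jensen's inequality completes the proof. ∎

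For example, let $\sigma=1$, $M=O(n)$, and $\theta=n^{-1/3}$. If $E[G_2]=O(1)$, the bound is $O(n^{4/3})$.

## 5. Sharpness of the Bounds

**Theorem 5.1.** There are absolute constants $\kappa_0,C_0>0$ with the following property. Let $n$ be a multiple of $4$, let $m=3n/4$, and let $n^{-3/2}\le\delta\le1$. Take $\sigma=1$, $b=b'=0$, $c=\gamma$, and $\Delta c=\delta\gamma'$, where $\gamma,\gamma'$ are independent standard normal vectors. Then there are matrices $A_1$ and $A_2$, each satisfying A1, A2, and $E[G]\le C_0n\delta^2$, such that:

(i) if $A=A'=A_1$, Algorithm 1 makes at least $\kappa_0n^{3/2}\delta$ pivots in expectation;

(ii) if $A=A'=A_2$, then $E|B\setminus B'|\ge\kappa_0n\delta^{2/3}$.

In these examples $K=O(n\delta^{2/3})$, so Theorems 3.1 and 4.1 are sharp up to constant factors. Part (ii) is also a lower bound for every pivoting method, since a pivot exchanges only one column.

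Let $V\subset R^{n/2}$ be the subspace of dimension $n/4$ given by Proposition A.3, and let $\kappa$ be the constant there. Let $A_1$ be any $m\times n$ matrix with null space $W=\{(z,-z):z\in V\}$. Then

$$\|g\|_1\ge\kappa\sqrt n\,\|g\|\qquad\text{for all }g\in W. \tag{10}$$

The unshifted feasible region is $\{0\}$, so A2 holds for every cost vector. The components of a vector $x\in W$ sum to zero. Hence every feasible point of SP satisfies $\|x\|_1\le2\|h\|_1$, and by (10), $E\|x'\|^2\le8n/\kappa^2$. Proposition 2.2(iii) now gives

$$E[G]\le3n\delta^2/\kappa. \tag{11}$$

Call an index $j$ *critical* if it lies outside the optimal basis $B$, $w_j^B\le0$, and $\|d^{B,j}\|\ge\kappa\sqrt n/2$.

**Lemma 5.1.** Let $A=A_1$ and $b=0$, and let $c$ be normal with mean $0$ and covariance $r^2I$, where $1\le r^2\le2$. The expected number of critical indices is at least $\kappa_1n$, where $\kappa_1=\kappa^2/4608$.

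*Proof of Theorem 5.1:* (i) At time $t$ the cost $c(t)$ satisfies the hypothesis of Lemma 5.1, with $r^2=1+t^2\delta^2$. Given $c(t)$ and the shifts, $\Delta c$ is normal with covariance $(\delta^2/r^2)I$. The conditional mean of $|\Delta c^Td|$ is therefore at least $\delta\|d\|/2$. Averaging (7) over the data and keeping only the critical indices gives

$$2E[T_P]\ge\kappa_1n\cdot\delta\kappa\sqrt n/4 .$$

(ii) We first show that for $A_1$, and for $\delta\ge n^{-3/2}$, the optimal basis changes with probability at least an absolute constant $\kappa_2>0$.

By Lemma 5.1, with probability at least $\kappa_1/2$ the old problem has at least $\kappa_1n/2$ critical indices. The critical indices are determined by $(c,B,\eta_B)$. By Proposition 2.1, their margins are conditionally independent and exponential with mean $1$. So with conditional probability at least $1-\exp(-\kappa_1/2)$, some critical $j$ has $s_j\le1/n$.

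For the first such $j$, the change $\Delta c^Td^{B,j}$ is conditionally normal with mean $0$ and standard deviation at least $\kappa/2n$. With probability at least $\Pr\{\gamma_1>2/\kappa\}$ it is less than $-1/n$, and then $B$ is no longer optimal. This gives $\kappa_2$.

Now let $n_0$ be the least multiple of $4$ with $n_0\ge\delta^{-2/3}$, so that $n_0\le\min\{n,5\delta^{-2/3}\}$. Let $A_2$ be block diagonal, with $\lfloor n/n_0\rfloor\ge n\delta^{2/3}/10$ blocks of type $A_1$ having $n_0$ columns each, and one smaller block of the same type if columns remain. Each full block changes its basis with probability at least $\kappa_2$. The gap $G$ is additive over blocks, so (11) still holds. ∎

It remains to prove Lemma 5.1. We use the notation of Section 4 without the parameter $t$, and we understand $f_{B,j}$ to be averaged over $c$ as well. Set

$$D=\sum_{B,j}f_{B,j}\,E[\ell_{B,j}].$$

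The lemma follows at once from the next two propositions.

**Proposition 5.1.** The expected number of critical indices is at least $\kappa^2D/8$.

*Proof:* Group the pairs $(B,j)$ according to $J=B\cup\{j\}$. Let $g$ be a unit vector of $W$ supported on $J$, which is unique up to sign. The pairs with union $J$ correspond to the indices $j$ with $g_j\ne0$, and $\|d^{B,j}\|=1/|g_j|$.

Let $F_J$ be the set of total cost vectors that have a dual feasible slack vanishing on $J$. It lies in the hyperplane orthogonal to $g$. By (6), $f_{B,j}$ is the integral over $F_J$ of the density of $c+\eta$, with respect to the coordinates other than $j$. Hence $f_{B,j}=|g_j|\,\phi_J$, where $\phi_J$ is the corresponding surface integral and does not depend on $j$.

Let $L_J$ be the segment, possibly empty, of feasible points whose slack $y$ is supported on $J$. Along $L_J$ the coordinate $y_j$ changes at rate $|g_j|$ per unit length, and $y_j\le h_j$ means $x_j\le0$. By Proposition 4.2,

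$$E[\ell_{B,j}]=|g_j|\,E[\text{length of }L_J],\qquad q_B=|g_j|\,E\int_{L_J}\chi(x_j\le0).$$

Therefore $D=\sum_J\phi_JE[\text{length of }L_J]$. With $S_J=\{j:|g_j|\le2/(\kappa\sqrt n)\}$, the expected number of critical indices is

$$\sum_J\phi_J\,E\int_{L_J}\ \sum_{j\in S_J}g_j^2\,\chi(x_j\le0).$$

The components of both $x$ and $g$ come in pairs of opposite sign. So the inner sum is at least $\frac12\sum_{j\in S_J}g_j^2$.

The components outside $S_J$ contribute at most $\kappa\sqrt n/2$ to $\|g\|_1$. By (10), those in $S_J$ contribute at least $\kappa\sqrt n/2$. The Cauchy–Schwarz inequality then gives $\sum_{j\in S_J}g_j^2\ge\kappa^2/4$. ∎

**Proposition 5.2.** $D\ge n/576$.

*Proof:* Fix everything except $\eta_j$, and let $y_j(u)$ be the optimal value of $y_j$ when $\eta_j=u$. This is a nonnegative, nonincreasing step function. Let $\mu_j$ be the measure $-dy_j(u)$ on $[0,\infty)$.

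The first part of the proof of Lemma 4.1 applies with $u$ as the parameter. With probability one, the jumps correspond to the bases $B$ not containing $j$ for which $\ell_{B,j}>0$ and $s_l^B\ge0$ for all $l\ne j$. Such a jump occurs at $u=-w_j^B$ and has size $\ell_{B,j}$. By (6),

$$D=\sum_jD_j,\qquad\text{where } D_j=E\int\exp(-u)\,d\mu_j(u).$$

The variable $y_j$ depends on $c_j$ and $\eta_j$ only through their sum. Integrating by parts in $\eta_j$ and in the normal variable $c_j$ gives

$$E[(1-\eta_j)y_j]=E\int u\exp(-u)\,d\mu_j(u),\qquad -E[c_jy_j]=r^2D_j .$$

On the left sides we may replace $y_j$ by $x_j$, because $h_j$ is independent of $(c_j,\eta_j)$. Also $\sum_jx_j=0$ and $(c+\eta)^Tx=s^Tx=-h^Ts$. Summing over $j$ yields

$$E[h^Ts]=r^2D+\sum_jE\int u\exp(-u)\,d\mu_j(u). \tag{12}$$

We have $u\exp(-u)\le7\exp(-u)+7\exp(-7)\chi(u>7)$. By monotonicity, $\mu_j((7,\infty))\le y_j(1)$ and $E[y_j(1)]\le2E[y_j]$. Furthermore $\sum_jE[y_j]=n$. The right side of (12) is thus at most

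$$9D+14\exp(-7)\,n\le9D+n/64 .$$

On the other hand, Proposition 2.1 gives $E[h^Ts]\ge E\sum_{j\in N}h_j$. Since $|N|=n/4$, Proposition A.2 shows that this is at least $n/32$. Hence $9D\ge n/64$. ∎

## 6. Remarks

**The Role of the Shifts.** Theorems 3.1 and 4.1 have no counterpart without shifts. Multiplying both right-hand sides by a small positive constant makes $G$ as small as we please, and leaves the sequence of bases unchanged, even in the exponential examples of [12]. Our bounds are polynomial in $1/\sigma$, so at a very tight tolerance they are informative only for correspondingly small adjustments. They concern the shifted problems and do not give a polynomial bound for exact linear programming. For a sequence of adjustments to $b$ and $c$ fixed in advance, one draw of the shifts serves for all runs, and the bounds of Theorem 4.1 add.

**Comparison of the Two Bounds.** Theorems 3.1 and 3.2 describe the problem itself, and they permit changes in the matrix. Theorem 4.1 describes one pivot rule and requires a fixed matrix. Corollary 4.1 covers a single adjustment that depends on the shifts, and we do not claim that it or Theorem 3.2 is sharp.

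Theorem 5.1 shows that the factor $\sqrt K$ between the two main bounds cannot be removed for Algorithm 1. Whether some other simplex rule can re-solve every shifted problem in nearly $K$ pivots remains open.

## Appendix – Three Standard Facts

**Proposition A.1.** A Euclidean ball of radius $r$ in $R^k$ has volume at most $(4.2\,r/\sqrt k)^k$.

This follows from the volume formula and the inequality $\Gamma(a+1)\ge a^a\exp(-a)$.

**Proposition A.2.** The sum of the $k$ smallest of $n$ independent exponential variables of mean $1$ has expectation at least $k^2/2n$.

*Proof:* The $i$th smallest has expectation $\sum_{l=0}^{i-1}1/(n-l)\ge i/n$. ∎

**Proposition A.3** (Kashin [9]). There is an absolute constant $\kappa>0$ such that, for every $k\ge1$, some $k$-dimensional subspace $V$ of $R^{2k}$ satisfies $\|z\|_1\ge\kappa\sqrt{2k}\,\|z\|$ for all $z\in V$.

## References

[1] Aldous, D. and A. G. Percus (2003), "Scaling and universality in continuous length combinatorial optimization," **Proceedings of the National Academy of Sciences** 100, 11211-11215.

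[2] Bach, E., A. E. Black, S. Huiberts, and S. Kafer (2025), "Beyond smoothed analysis: analyzing the simplex method by-the-book," arXiv:2510.21613.

[3] Bach, E. and S. Huiberts (2025), "Optimal smoothed analysis of the simplex method," arXiv:2504.04197.

[4] Beier, R. and B. Vöcking (2006), "Typical properties of winners and losers in discrete optimization," **SIAM Journal on Computing** 35, 855-881.

[5] Dadush, D. and N. Hähnle (2016), "On the shadow simplex method for curved polyhedra," **Discrete and Computational Geometry** 56, 882-909.

[6] Dantzig, G. B. (1963), **Linear Programming and Extensions**, Princeton University Press, Princeton, NJ.

[7] Freund, R. M. (1989), "A potential-function reduction algorithm for solving a linear program directly from an infeasible 'warm start'," Working paper OR 201-89, Operations Research Center, M.I.T., Cambridge, MA.

[8] Friedlander, M. P. (2026), "Smoothed analysis of stability radii over 0/1 polytopes," arXiv:2611.01584.

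[9] Kashin, B. S. (1977), "Diameters of some finite-dimensional sets and classes of smooth functions," **Mathematics of the USSR-Izvestiya** 11, 317-333.

[10] Kelner, J. A. and D. A. Spielman (2006), "A randomized polynomial-time simplex algorithm for linear programming," **Proceedings of the 38th ACM Symposium on Theory of Computing**, 51-60.

[11] Minty, G. J. (1962), "Monotone (nonlinear) operators in Hilbert space," **Duke Mathematical Journal** 29, 341-346.

[12] Murty, K. G. (1980), "Computational complexity of parametric linear programming," **Mathematical Programming** 19, 213-219.

[13] Spielman, D. A. and S.-H. Teng (2004), "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," **Journal of the ACM** 51, 385-463.

[14] Yıldırım, E. A. and S. J. Wright (2002), "Warm-start strategies in interior-point methods for linear programming," **SIAM Journal on Optimization** 12, 782-810.
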